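\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Markov's Inequality Suffices: Uniform Concentration of Rooted Motif Signatures in Graphon Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rooted motif signatures describe a node of a graphon model through the densities of small subgraphs attached to it. Sogan and Rebafka proved that one graph on \(n\) nodes suffices to estimate the signatures of all nodes at rate \(\sqrt{\log n/n}\). Their proof treats edge noise and latent noise with two separate concentration inequalities, and the classical alternatives also rest on exponential moments. In this paper, we prove their theorem in full, with an explicit constant, from Markov's inequality alone. Deleting the copies of a motif that overlap a given copy yields a one-step recursion for the tail of the estimator, of the type introduced by Arratia and Baxendale, and iterating it gives the result. The argument needs no error decomposition, martingale, coupling or moment beyond the first. We also give short proofs of the accompanying results on signature distances and finite-rank graphons.
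\end{abstract}

\section{Introduction}

In a graphon model, every node carries a hidden position, and edges appear with probabilities determined by the positions of their endpoints \citep{Lovasz2006}. Degrees do not always tell these positions apart. For this reason, \citet{Sogan2026} describe a position by its \emph{rooted motif signature}, the vector of densities of small subgraphs rooted there. Limit laws for the corresponding counts were obtained earlier by \citet{Maugis2020}.

To compare nodes in this way, one must estimate all their signatures from the same graph. The main theorem of \citet[Theorem~4.1]{Sogan2026} guarantees that the largest error over the \(n\) nodes is of order at most \(\sqrt{\log n/n}\). A union bound reduces this to a Gaussian tail estimate for one motif at one node. The difficulty is that overlapping copies of the motif are dependent. Their proof, the only one of this theorem that we know in the literature, splits the error into two parts. It controls the first by the inequality of \citet{McDiarmid1989}, after separate counts for edges at the root and away from it, and the second by an inequality for \(U\)-statistics.

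In this work, we obtain the tail estimate directly. Fix the position of the root, and let \(T\) be the empirical density of a motif with at most \(s\) vertices and \(p\) its mean. The presence of one given copy carries no information about the copies that avoid it, and the remaining copies contribute at most \(\varepsilon=s^2/n\) to \(T\). Markov's inequality turns this observation into
\begin{equation}\label{eq:intro}
x\,\Prob(T\ge x)\le p\,\Prob(T\ge x-\varepsilon).
\end{equation}
Above the level \(p+\eta\), each step of length \(\varepsilon\) therefore multiplies the tail by at most \(e^{-\eta}\). After \(\eta/\varepsilon\) steps, the tail is at most \(e^{-\eta^2/\varepsilon}\), which is the required estimate.

The idea of iterating an inequality of the form \eqref{eq:intro} is due to \citet[Lemma~2.1 and Theorem~1.1]{Arratia2015}. Our contribution is to observe that rooted motif densities satisfy it for the reason just given, and that this proves the whole theorem. The complete argument is in Appendix~\ref{app:main} and uses none of the cited results. We also reprove the two other results of \citet{Sogan2026}, their Proposition~3.5 and Corollary~4.2.

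\section{Preliminaries}

\subsection{Graphons}

Throughout, \(W:[0,1]^2\to[0,1]\) is symmetric and measurable, and \([n]=\{1,\ldots,n\}\). Take independent uniform variables on \([0,1]\): a latent position \(U_a\) for each node \(a\in[n]\), and a variable \(\xi_{ab}=\xi_{ba}\) for each pair of distinct nodes. The random graph with graphon \(W\) has adjacency matrix
\[
A_{ab}=\one\{\xi_{ab}\le W(U_a,U_b)\}\quad(a\ne b),
\qquad A_{aa}=0.
\]
Conditioning on \(U_i=u\) amounts to replacing \(U_i\) by the constant \(u\). The other variables remain independent and uniform.

\subsection{Concentration of motif densities}\label{sec:earlier}

Three classical methods can be adapted to rooted motifs so as to avoid splitting the error, and they are the natural benchmarks for a new proof. The first is vertex exposure, used for unrooted densities by \citet[Theorem~2.5]{Lovasz2006}. One builds a martingale, bounds its increments and applies Azuma's inequality. Equivalently, one groups the randomness by vertex and applies McDiarmid's inequality. The second writes the statistic as an average of sums over disjoint copies and compares it with an independent sum by Jensen's inequality \citep{Hoeffding1963,Janson2004}. In both cases these steps are only a reduction. The Gaussian tail then comes from a bound on the moment generating function of a bounded variable, a product of such bounds, and an optimization. The third method bounds high moments of the count by induction and then chooses a suitable order \citep{JOR2004,Hazla2015}.

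The work closest to ours is that of \citet{Arratia2015}, who argue on the tail itself. They assume a bounded size-bias coupling, a hypothesis brought into concentration theory by \citet{Ghosh2011}, who also construct such couplings for locally dependent sums. We bypass this construction by discarding the terms that depend on a given one. That device is familiar from Stein's method \citep{Chen1975} and from the deletion method of \citet{JR2004}, which also gives upper tail bounds for such sums. In particular, we do not claim a new inequality for locally dependent variables.

\section{Rooted local signatures}

\subsection{Rooted motif signatures}

We keep the notation of \citet{Sogan2026}. A rooted motif \((F,r)\) consists of a finite simple graph \(F\) and a vertex \(r\) of \(F\).

\begin{definition}[Rooted density and signature]
The density of \((F,r)\) at \(u\in[0,1]\) is
\[
t((F,r),W)(u)=\int_{[0,1]^{|V(F)|-1}}\prod_{\{a,b\}\in E(F)}W(u_a,u_b)\prod_{a\ne r}du_a,
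\qquad u_r=u.
\]
For a family \(\cF=\{(F_1,r_1),\ldots,(F_K,r_K)\}\), the signature \(\Phi_W^{\cF}(u)\in[0,1]^K\) lists the \(K\) densities at \(u\).
\end{definition}

\subsection{Finite-rank graphons}

In this subsection only, suppose that
\begin{equation}\label{eq:rank}
W(u,v)=\sum_{j=1}^m\lambda_j\phi_j(u)\phi_j(v),
\end{equation}
with nonzero \(\lambda_j\) and orthonormal \(\phi_j\in L^2([0,1])\). Let \(P_k^\bullet\) be the path on \(k\) vertices, rooted at an endpoint. The next statement is Proposition~3.5 of \citet{Sogan2026}, with an explicit formula.

\begin{proposition}\label{prop:rank}
Assume that the \(\lambda_j\) are distinct and that every \(c_j=\langle\one,\phi_j\rangle\) is nonzero. Write \(q_j(z)=z\prod_{\ell\ne j}(z-\lambda_\ell)=\sum_{k=1}^m a_{jk}z^k\). Then
\[
\phi_j(u)=\frac{1}{c_j\,q_j(\lambda_j)}\sum_{k=1}^m a_{jk}\,t(P_{k+1}^\bullet,W)(u),
\qquad j=1,\ldots,m.
\]
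Hence \(\phi_1(u),\ldots,\phi_m(u)\) and the profile \(W(u,\cdot)\) can be read off from the densities of \(P_2^\bullet,\ldots,P_{m+1}^\bullet\) at \(u\).
\end{proposition}

\begin{remark}
The formula is Lagrange interpolation, the classical way to solve the Vandermonde system of the original proof. If \eqref{eq:rank} holds only almost everywhere, the formula holds for almost every \(u\).
\end{remark}

\section{Empirical rooted motif signatures}

Let \(W\) again be arbitrary. Fix a family \(\cF\) of \(K\) rooted motifs and put \(s=\max_k|V(F_k)|\). A \emph{placement} of \((F,r)\) at node \(i\) is an injective map \(\psi:V(F)\setminus\{r\}\to[n]\setminus\{i\}\). We write \(\psi_i\) for its extension sending \(r\) to \(i\). If \(N\) is the number of placements, the empirical density at \(i\) is
\begin{equation}\label{eq:estimator}
\widehat t_i(F)=\frac1N\sum_\psi I_\psi,
\qquad
I_\psi=\prod_{\{a,b\}\in E(F)}A_{\psi_i(a)\psi_i(b)}.
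\end{equation}
The empirical signature is \(\widehat\Phi_i^{\cF}=(\widehat t_i(F_1),\ldots,\widehat t_i(F_K))\).

\begin{theorem}[Uniform concentration]\label{thm:main}
Let \(n\ge s\) and \(\delta\in(0,1)\). With probability at least \(1-\delta\),
\begin{equation}\label{eq:sup}
\max_{i\le n}\,\max_{k\le K}\,
\bigl|\widehat t_i(F_k)-t((F_k,r_k),W)(U_i)\bigr|
\le 2s\sqrt{\frac{\log(2nK/\delta)}{n}}.
\end{equation}
On the same event, with \(C=2s\sqrt{2K}\),
\begin{equation}\label{eq:main}
\max_{i\le n}\bigl\|\widehat\Phi_i^{\cF}-\Phi_W^{\cF}(U_i)\bigr\|_2
\le C\sqrt{\frac{\log(nK)+\log(1/\delta)}{n}}.
\end{equation}
For fixed \(\cF\), the left side of \eqref{eq:main} is therefore \(O_{\Prob}(\sqrt{\log n/n})\).
\end{theorem}

Inequality \eqref{eq:main} is Theorem~4.1 of \citet{Sogan2026}, for the same graphons, motifs, sample sizes and confidence levels. There, \(C\) is an unspecified function of \(\cF\).

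The bound carries over to distances between nodes. For weights \(w_k\ge0\), let \(\|y\|_w=(\sum_k w_ky_k^2)^{1/2}\), and set
\[
\widehat d_{\cF,w}(i,j)=\bigl\|\widehat\Phi_i^{\cF}-\widehat\Phi_j^{\cF}\bigr\|_w,
\qquad
d_{\cF,w}(u,v)=\bigl\|\Phi_W^{\cF}(u)-\Phi_W^{\cF}(v)\bigr\|_w.
\]

\begin{corollary}[Signature distances]\label{cor:distance}
On the event of Theorem~\ref{thm:main},
\[
\max_{i,j\le n}\bigl|\widehat d_{\cF,w}(i,j)-d_{\cF,w}(U_i,U_j)\bigr|
\le 4\sqrt2\,s\Bigl(\sum_{k=1}^K w_k\Bigr)^{1/2}
\sqrt{\frac{\log(nK)+\log(1/\delta)}{n}}.
\]
\end{corollary}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses three facts about the model, given the position of the root. All placements are present with the same probability. Each is independent of the family of those it does not meet. Each meets at most a fraction \(s^2/n\) of all placements. These are the facts one would check to bound the variance of \(\widehat t_i(F)\), and the recursion \eqref{eq:intro} extracts a Gaussian tail from them at about the same cost. The methods of Section~\ref{sec:earlier} need comparable information about the model, and then pass through exponential or high moments. Here that second stage is replaced by one display and a geometric progression.

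The product form of \(I_\psi\) serves only to identify its mean. The proof thus applies unchanged to induced motifs, and to any property of the subgraph spanned by the root and a placement.

We have not optimized constants. Vertex exposure gives a better numerical factor in \eqref{eq:sup}, and Hoeffding's averaging replaces \(s\) by a multiple of \(\sqrt s\). This matters for motifs that grow with \(n\), but not for the theorem of \citet{Sogan2026}, in which the family is fixed.

\appendix
\section{Proofs of theoretical results}

\subsection{Proof of Proposition~\ref{prop:rank}}

\begin{proof}
Integrating along the path from its free end, with \eqref{eq:rank} and orthonormality, gives \(t(P_{k+1}^\bullet,W)(u)=\sum_\ell\lambda_\ell^kc_\ell\phi_\ell(u)\) for \(k\ge1\). Hence
\[
\sum_{k=1}^m a_{jk}\,t(P_{k+1}^\bullet,W)(u)
=\sum_{\ell=1}^m q_j(\lambda_\ell)\,c_\ell\,\phi_\ell(u)
=q_j(\lambda_j)\,c_j\,\phi_j(u),
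\]
and \(q_j(\lambda_j)c_j\ne0\) by assumption.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If \(n=1\), every motif is a single vertex and all errors vanish, so let \(n\ge2\). Fix a node \(i\) and a motif \((F,r)\in\cF\), and condition on \(U_i=u\). Put
\[
T=\widehat t_i(F),\qquad p=t((F,r),W)(u),\qquad
\varepsilon=s^2/n,\qquad G(x)=\Prob(T\ge x).
\]
Integrating over the \(\xi_{ab}\) and then over the latent positions shows that each indicator \(I_\psi\) in \eqref{eq:estimator} has mean \(p\).

Let \(T_\psi=N^{-1}\sum_\chi I_\chi\), where \(\chi\) runs only over the placements whose image is disjoint from that of \(\psi\). Then \(I_\psi\) and \(T_\psi\) are independent: the first is a function of the variables \(U_a,\xi_{ab}\) having an index in the image of \(\psi\), and the second is a function of the other variables. A uniformly random placement sends a given non-root vertex to a given node other than \(i\) with probability \(1/(n-1)\). The fraction of placements left out of \(T_\psi\) is thus at most \((s-1)^2/(n-1)\), which is at most \(\varepsilon\) because \(s\le n\). So \(T-\varepsilon\le T_\psi\le T\), and for every \(x\),
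\begin{equation}\label{eq:step}
\begin{aligned}
x\,G(x)\le\E\bigl[T\,\one\{T\ge x\}\bigr]
&\le\frac1N\sum_\psi\E\bigl[I_\psi\,\one\{T_\psi\ge x-\varepsilon\}\bigr]\\
&=\frac pN\sum_\psi\Prob(T_\psi\ge x-\varepsilon)
\le p\,G(x-\varepsilon).
\end{aligned}
\end{equation}

Let \(\eta>0\) and \(x\ge p+\eta\). If \(x\le1\), then \(p/x\le1-\eta\le e^{-\eta}\). If \(x>1\), then \(G(x)=0\). In both cases \(G(x)\le e^{-\eta}G(x-\varepsilon)\). Applying this at \(x=p+2\eta-j\varepsilon\) for \(j=0,\ldots,\lfloor\eta/\varepsilon\rfloor\), and using \(G\le1\), we get
\[
\Prob(T\ge p+2\eta)\le e^{-\eta(\lfloor\eta/\varepsilon\rfloor+1)}\le e^{-n\eta^2/s^2}.
\]
The same argument for the indicators \(1-I_\psi\), which have mean \(1-p\) and average \(1-T\), gives the same bound for \(\Prob(T\le p-2\eta)\).

Now integrate over \(u\) and sum over the \(n\) nodes and \(K\) motifs. The left side of \eqref{eq:sup} exceeds \(2\eta\) with probability at most \(2nKe^{-n\eta^2/s^2}\), which equals \(\delta\) for \(\eta=s\sqrt{\log(2nK/\delta)/n}\). This proves \eqref{eq:sup}. Inequality \eqref{eq:main} follows, because \(\|y\|_2\le\sqrt K\,\|y\|_\infty\) on \(\mathbb R^K\) and \(\log(2nK/\delta)\le2\log(nK/\delta)\) for \(n\ge2\).
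\end{proof}

\subsection{Proof of Corollary~\ref{cor:distance}}

\begin{proof}
Again we may take \(n\ge2\). Let \(e_i=\widehat\Phi_i^{\cF}-\Phi_W^{\cF}(U_i)\). Since \(\|\cdot\|_w\) is a seminorm,
\[
\bigl|\widehat d_{\cF,w}(i,j)-d_{\cF,w}(U_i,U_j)\bigr|
\le\|e_i-e_j\|_w
\le2\Bigl(\sum_{k=1}^Kw_k\Bigr)^{1/2}\max_{\ell\le n}\|e_\ell\|_\infty .
\]
It remains to apply \eqref{eq:sup} and \(\log(2nK/\delta)\le2\log(nK/\delta)\).
\end{proof}

\end{document}
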